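# Note on a short proof of asymptotic normality for a kernel error density estimator in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model $y_i=m(x_i)+e_i$, let $\hat f_n$ be the kernel estimator of the error density $f$ computed from Nadaraya–Watson residuals. Li and Chai (1997) stated that $\hat f_n(e)$ is asymptotically normal. We give a short proof that needs no uniform convergence rate, empirical process bound or sample splitting. The idea is to condition on all errors outside a small window.

The errors are independent of the design and have finite variance, and $f$ is positive and Lipschitz at $e$. The kernels have compact support and bounded variation. The bandwidths satisfy $a_n=n^{-1/5}$ and $n^{-1/2}\ll b_n\ll n^{-1/3}$, a wider range than the original one. The proof covers the designs on $[0,1]$ that the original argument presupposes, and also smooth designs with $E|X|^{15}<\infty$ when $m$ is uniformly continuous. An example shows that some restriction on the design is necessary.

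**AMS classification:** 62G07, 62G08, 62G20.

**Keywords:** Nonparametric regression; Error density; Asymptotic normality; Conditioning.

## 1. Introduction

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$ of real random variables, with

$$y_i=m(x_i)+e_i,\qquad Ee_i=0,\qquad Ee_i^2=\sigma^2<\infty. \tag{1.1}$$

For a kernel $\bar K$ and a bandwidth $a=a_n$, the Nadaraya–Watson weights and residuals are

$$w_{ij}=\frac{\bar K((x_j-x_i)/a)}{\sum_l\bar K((x_l-x_i)/a)},\qquad \hat e_i=y_i-\sum_jw_{ij}y_j. \tag{1.2}$$

With a second kernel $K$ and bandwidth $b=b_n$, the error density $f$ is estimated at a fixed point $e$ by

$$\hat f_n(e)=\frac1{nb}\sum_{i=1}^nK\Big(\frac{\hat e_i-e}{b}\Big). \tag{1.3}$$

Theorem 3.1 of Li and Chai (1997) asserts that (1.3) is asymptotically normal. The difficulty is that the residuals are dependent and $K$ need not be smooth. Their argument imports four ingredients:

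- the uniform rate of Mack and Silverman (1982);
- a limit theorem for the estimator based on the true errors;
- an empirical process method of Chai and Li (1993);
- a method of Li (1995) for passing from the uniform kernel to others.

The last two were developed for linear models, and the adaptation is not written out. In particular, their inequality (3.6) uses one shift common to all summands, while the actual shifts vary with $i$.

The later results we know do not cover this theorem. Cheng (2005) splits the sample. Samb (2011) expands a three times differentiable kernel and requires $nab^3\to\infty$, whereas here $nb^3\to0$. The expansion of the smoothed residual distribution function in Müller, Schick and Wefelmeyer (2004) has remainder $o_p(n^{-1/2})$, whereas here $o_p(\sqrt{b/n})$ would be needed.

Our proof rests on one observation. Essentially only the errors near $e$ contribute to (1.3). These errors are few and almost equal, so replacing them by their conditional means hardly changes the regression fit. After this replacement the summands are conditionally independent, and the classical central limit theorem applies.

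Conditioning so as to fix a preliminary estimate is the principle behind sample splitting. Using the stability of the estimate in place of splitting is also a known idea; see Chen, Syrgkanis and Austern (2022). We have not seen the window argument used for this problem.

Section 2 gives the assumptions and one lemma on the design. Section 3 proves the theorem. Section 4 deduces the result of Li and Chai and explains two corrections that its printed statement needs.

## 2. Assumptions and Preliminaries

Let $r$ be the density of $X$, and put $g=mr$ and $\|K\|^2=\int K^2$. We use the following conditions.

(i) The errors are independent of the design $x_1,\dots,x_n$. Also $f(e)>0$, and for some $c,\delta>0$,
$$|f(t)-f(e)|\le c|t-e|\quad\text{when } |t-e|<\delta. \tag{2.1}$$

(ii) $K$ and $\bar K$ are symmetric probability densities of bounded variation that vanish outside $[-\rho,\rho]$.

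(iii) $X$ takes values in an interval $J$, bounded or not, on which $r$ and $g$ are bounded and have bounded second derivatives.

(iv) $m$ is uniformly continuous on $J$, and $E|X|^{15}<\infty$.

(v) $\bar K$ is continuous and positive at $0$.

Condition (v) keeps the denominators in (1.2) positive. In the setting of Li and Chai, (iv) is automatic and (v) can be dropped; see Section 4.

Throughout, $n$ is large and $C$ denotes constants that do not depend on $n$ or $i$. We use two textbook facts. First, a function $\phi$ of total variation $V$ satisfies

$$\int|\phi(t-u)-\phi(t-u')|\,dt\le V|u-u'|. \tag{2.2}$$

Second, let $T$ be a sum of independent variables bounded by $B$, with mean $M$ and variance $Q>0$. The Berry–Esseen theorem (Feller, 1971, Section XVI.5) gives

$$\sup_z\big|P\big(T-M\le z\sqrt Q\big)-\Phi(z)\big|\le CB/\sqrt Q, \tag{2.3}$$

where $\Phi$ is the standard normal distribution function and $C$ is absolute.

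The design enters only through the largest weights and the biases,

$$\omega_i=\max_jw_{ij},\qquad \beta_i=\sum_jw_{ij}m(x_j)-m(x_i).$$

**Lemma 2.1.** Assume (ii)–(v) and $a=n^{-1/5}$. Then $\max_i|\beta_i|$ is bounded by a nonrandom sequence tending to zero, and

$$E\omega_i\le Cn^{-3/4},\qquad E|\beta_i|\le Cn^{-1/3}.$$

**Proof.** The first claim follows from uniform continuity, since $w_{ij}=0$ when $|x_j-x_i|>\rho a$.

Choose $\kappa>0$ with $\bar K\ge\kappa$ on $[-\kappa,\kappa]$, and cut the line into cells of length $\kappa a$. If the cell of $x_i$ holds $N$ design points, then $\omega_i\le C/N$. Hence $\sum_i\omega_i$ is at most $C$ times the number of occupied cells, and

$$nE\omega_i\le C\big(n^{1/20}/a+nP(|X|>n^{1/20})\big)\le Cn^{1/4}.$$

For the last claim, condition on $x_i=x$, where $|x|\le L=n^{1/30}$. Uniform continuity gives $|m(x)|\le CL$. With $k_j=(na)^{-1}\bar K((x_j-x)/a)$, put

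$$\hat r=\sum_jk_j,\qquad \hat g=\sum_jk_jm(x_j),\qquad q=\int_{x+au\in J}\bar K(u)\,du\ge\tfrac12 .$$

Since $\hat g=(m(x)+\beta_i)\hat r$, we have

$$q\,r(x)\beta_i=\big(\hat g-qg(x)\big)-\big(m(x)+\beta_i\big)\big(\hat r-qr(x)\big).$$

The standard deviations of $\hat r$ and $\hat g/L$ are at most $C(na)^{-1/2}=Ca^2$. By Taylor's formula and the symmetry of $\bar K$, the means of $\hat r-qr(x)$ and $\hat g-qg(x)$ are $O(a^2)$; the term $j=i$ contributes only $O(L/(na))$. The exception is within $\rho a$ of a finite endpoint of $J$, where these means are $O(a)$ and $m$ is bounded.

Thus $r(x)E(|\beta_i|\mid x_i=x)\le CLa^2$, except on a set of length $O(a)$, where the bound is $Ca$. Integrating over $x$ gives

$$E|\beta_i|\le CL^2a^2+P(|X|>L)\le Cn^{-1/3}.\qquad\square$$

Counting cells is standard; see Györfi, Kohler, Krzyżak and Walk (2002). Kohler, Krzyżak and Walk (2009) likewise use a moment of $X$ in place of bounded support.

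## 3. Main Results

**Theorem 3.1 (Asymptotic normality).** In model (1.1), assume (i)–(v). Let $a_n=n^{-1/5}$, $nb_n^2\to\infty$ and $nb_n^3\to0$. Then

$$\Big(\frac{nb_n}{f(e)\|K\|^2}\Big)^{1/2}\big(\hat f_n(e)-f(e)\big)\xrightarrow{d}N(0,1). \tag{3.1}$$

**Proof.** The window will have half-width $h=(b^3/n)^{1/10}$. We need only the following properties of this choice:

$$h\to0,\qquad \frac bh\to0,\qquad \frac{n^{1/4}b/h^2}{\sqrt{nb}}=\frac{n^{5/4}h^3}{nb}=(nb^2)^{-1/20}\to0. \tag{3.2}$$

In each residual, separate its own error from the others:

$$\hat e_i-e=v_i-u_i,\qquad v_i=(1-w_{ii})e_i-\beta_i-e,\qquad u_i=\sum_{j\ne i}w_{ij}e_j.$$

With $\phi(t)=K(t/b)$, the sum to be studied is $S=nb\hat f_n(e)=\sum_i\phi(v_i-u_i)$.

Given the design, and if $w_{ii}<1$, the variable $v_i$ has density

$$f_i(t)=\frac1{1-w_{ii}}\,f\Big(\frac{e+\beta_i+t}{1-w_{ii}}\Big).$$

By (2.1) and Lemma 2.1, there is a constant $\epsilon\in(0,\frac12]$ such that

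$$|f_i(t)-f(e)|\le C(|t|+|\beta_i|+w_{ii})\le \tfrac12f(e)\qquad\text{if } |t|\le\epsilon,\ w_{ii}\le\epsilon. \tag{3.3}$$

Let $I=\{i:w_{ii}\le\epsilon\}$. Markov's inequality gives $P(i\notin I)\le Cn^{-3/4}$.

*Step 1. Conditioning.* Let $\xi_i=1\{i\in I,\ |v_i|\le h\}$, and let $p_i$ be its mean given the design. By (3.3), $hf(e)\le p_i\le3hf(e)$ for $i\in I$. Let $\mathcal G$ be generated by the design, all the $\xi_j$, and the errors $e_j$ with $\xi_j=0$. Define

$$\tilde e_j=E(e_j\mid\mathcal G),\qquad d_i=E(u_i\mid\mathcal G)=\sum_{j\ne i}w_{ij}\tilde e_j,\qquad T=\sum_i\xi_i\,\phi(v_i-d_i).$$

Given the design, $\mathcal G$ reveals a separate function of each error, so $\tilde e_j$ depends on $e_j$ alone. Consequently:

(a) given the design, $(u_i,d_i)$ is independent of $(v_i,\xi_i)$;

(b) given $\mathcal G$, the terms of $T$ are independent, and if $\xi_i=1$ then $v_i$ has density $f_i/p_i$ on $[-h,h]$.

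If $\xi_j=1$, then $e_j$ lies in a known interval of length at most $4h$. Hence $|e_j-\tilde e_j|\le4h\xi_j$. Given the design, these differences are therefore independent and centred, with variances at most $Ch^3$. Since $\sum_jw_{ij}^2\le\omega_i$, Lemma 2.1 yields

$$Ed_i^2\le Eu_i^2\le Cn^{-3/4},\qquad E(u_i-d_i)^2\le Cn^{-3/4}h^3. \tag{3.4}$$

*Step 2. $S$ is close to $T$.* By (a), we may integrate over $v_i$ with the design, $u_i$ and $d_i$ held fixed. Inside the window, (3.3), (2.2) and (3.4) give

$$E\,\xi_i|\phi(v_i-u_i)-\phi(v_i-d_i)|\le CE|u_i-d_i|\le C(n^{-3/4}h^3)^{1/2}.$$

Outside the window we have the bounded term $(1-\xi_i)\phi(v_i-u_i)$. For $i\in I$ it vanishes when $|u_i|\le h/2$, because $\rho b\le h/2$. For $i\in I$ and $|u_i|\le\epsilon/2$, its mean over $v_i$ is at most $Cb$, by (3.3). So, by Chebyshev's inequality,

$$
\begin{aligned}
E(1-\xi_i)\phi(v_i-u_i)&\le C\big[P(i\notin I)+P(|u_i|>\epsilon/2)+bP(|u_i|>h/2)\big]\\
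&\le Cn^{-3/4}(1+b/h^2).
\end{aligned}
$$

Summing over $i$ and using (3.2) and $nb^2\to\infty$, we get

$$E|S-T|\le C\big[(n^{5/4}h^3)^{1/2}+n^{1/4}+n^{1/4}b/h^2\big]=o(\sqrt{nb}). \tag{3.5}$$

*Step 3. $T$ is asymptotically normal.* Let $i\in I$ and $k=1,2$. By (b), the $k$th moment of the $i$th term of $T$, given $\mathcal G$, is

$$\mu_{ik}=\frac{\xi_i}{p_i}\int_{-h}^h\phi^k(t-d_i)f_i(t)\,dt.$$

Write the integral as $b\big(f(e)\int K^k+R_{ik}\big)$. By (3.3), $R_{ik}$ is bounded. If $|d_i|\le h/2$, the support of $\phi(\cdot-d_i)$ lies in $[-h,h]$, and (3.3) gives $|R_{ik}|\le C(b+|d_i|+|\beta_i|+w_{ii})$. In all cases, therefore,

$$|R_{ik}|\le C\big(b+|d_i|+|\beta_i|+w_{ii}+d_i^2/h^2\big).$$

By (a), (3.4) and Lemma 2.1, followed by (3.2) and $nb^3\to0$,

$$E\sum_{i\in I}\frac{\xi_i}{p_i}\,b|R_{ik}|=bE\sum_{i\in I}|R_{ik}|\le C\big(n^{2/3}b+n^{1/4}b/h^2\big)=o(\sqrt{nb}).$$

Given the design, $\sum_{i\in I}\xi_i/p_i$ has mean $|I|=n-O_p(n^{1/4})$ and variance at most $Cn/h$. It thus equals $n+O_p(\sqrt{n/h})$. As $b/h\to0$, we obtain

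$$\sum_{i\in I}\mu_{ik}=nbf(e)\int K^k+o_p(\sqrt{nb}),\qquad k=1,2.$$

Also $0\le\mu_{i1}\le Cb/h$, so $\sum_{i\in I}\mu_{i1}^2=o_p(nb)$. Hence

$$E(T\mid\mathcal G)=nbf(e)+o_p(\sqrt{nb}),\qquad \operatorname{Var}(T\mid\mathcal G)=nbf(e)\|K\|^2+o_p(nb). \tag{3.6}$$

Given $\mathcal G$, the terms of $T$ are independent and bounded by $\sup K$, and their total variance tends to infinity in probability. By (2.3) and bounded convergence,

$$\frac{T-E(T\mid\mathcal G)}{\operatorname{Var}(T\mid\mathcal G)^{1/2}}\xrightarrow{d}N(0,1).$$

Together with (3.5) and (3.6), this proves (3.1). $\square$

**Remark 3.1.** Independence of errors and design can be relaxed. Suppose that, given $X=x$, the error has mean zero, uniformly bounded variance and a density $f(\cdot\mid x)$. Suppose also that these densities satisfy (2.1) uniformly in $x$, and that $\inf_xf(e\mid x)>0$. By (2.1), $f(e\mid x)$ is then bounded above as well. The same proof applies with $f(e\mid x_i)$ in place of $f(e)$ in the $i$th term, because

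$$\sum_{i\in I}f(e\mid x_i)\,\xi_i/p_i=nf(e)+O_p(\sqrt{n/h}).$$

We make no claim under arbitrary dependence.

## 4. Application to the Theorem of Li and Chai

Li and Chai take $a_n=n^{-1/5}$ and assume

$$nb_n^3\to0,\qquad b_n/\theta_n\log n\to\infty,\qquad\text{where }\theta_n=n^{-2/5}\log^{1/2}n. \tag{4.1}$$

Whether the factor $\log n$ is read in the numerator or the denominator, (4.1) implies $nb_n^2\to\infty$.

Some of their hypotheses are tacit. They divide by $f(e)$. They treat the errors as independent of the design, as in their (3.10) and their evaluation of $I_2$. Their proof also applies the Mack–Silverman bound on $[0,1]$ at every design point. This presupposes that $X\in[0,1]$, and that on this interval $r$ is bounded away from zero and $r,g$ have bounded second derivatives. With these hypotheses written out, their theorem is as follows.

**Corollary 4.1.** In model (1.1), assume (i)–(iii) with $J=[0,1]$ and $\inf_Jr>0$. If $a_n=n^{-1/5}$ and (4.1) holds, then (3.1) holds. In particular, for $K=\frac12 1_{(-1,1)}$,

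$$\Big(\frac{2nb_n}{f(e)}\Big)^{1/2}\big(\hat f_n(e)-f(e)\big)\xrightarrow{d}N(0,1). \tag{4.2}$$

**Proof.** Since $m=g/r$ is continuous on $[0,1]$, (iv) holds. Under (v), Theorem 3.1 therefore applies directly.

Without (v), give any value to a residual whose denominator vanishes. By (ii), $\bar K$ is bounded away from zero on some interval and on its mirror image. Divide $[0,1]$ into equal cells whose length is asymptotic to a sufficiently small multiple of $a$. Then, for some $\kappa>0$ and every $x\in[0,1]$, we have $\bar K((\cdot-x)/a)\ge\kappa$ on a whole cell.

Let $A$ be the event that every cell holds at least half its expected number of design points. Chebyshev's inequality gives $P(A^c)\le C/(na^2)\to0$. On $A$ all denominators are positive and $\omega_i\le C/(na)\le Cn^{-3/4}$. These were the only uses of (v). Since $A$ depends only on the design, the preceding proofs apply with expectations restricted to $A$. $\square$

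The moment of order $s>2$ that Li and Chai assume for $Y$ is not needed.

Their printed statement needs two corrections. The first concerns the constant. They use the normalization (4.2) for every kernel, but by (3.1) it is right only when $\|K\|^2=\frac12$. For the quartic kernel of their data analysis, $\|K\|^2=\frac57$. Under Theorem 3.1 or Corollary 4.1, an asymptotic 95% confidence interval for $f(e)$ is

$$\hat f_n(e)\pm1.96\,\|K\|\big(\hat f_n(e)/(nb_n)\big)^{1/2}.$$

The second correction is that a restriction on the design must be stated. The following example meets all their listed conditions on $(X,Y)$, yet the estimator is not even consistent.

**Proposition 4.1.** Let $m\equiv0$, let $r(x)$ be proportional to $(1+x^2)^{-3/4}$, and let the errors be standard normal and independent of the design. Assume (ii), (v), $K(0)>0$, $a_n=n^{-1/5}$ and $nb_n^3\to0$. Then $\hat f_n(0)\to\infty$ in probability.

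**Proof.** The number of design points above $n^{3/5}$ is binomial with mean of order $n^{7/10}$. Given its position, such a point has another design point within distance $\rho a$ with probability at most $Cna\cdot n^{-9/10}=Cn^{-1/10}$. By the inequalities of Chebyshev and Markov, with probability tending to one at least $n^{7/10}/C$ points have no such neighbour. Each of them has $w_{ii}=1$, and so $\hat e_i=0$. On this event,

$$\hat f_n(0)\ge \frac{K(0)\,n^{7/10}}{Cnb}\to\infty,$$

because $nb=o(n^{2/3})$. $\square$

We do not claim that condition (iv) is the weakest possible restriction.
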